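# Coresets for Multiple $\ell_p$ Regression without Chaining

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong coreset for multiple $\ell_p$ regression is a reweighted set of rows that preserves the cost of every solution up to a factor $1\pm\varepsilon$. Woodruff and Yasuda proved that with $d$ features, $\tilde O(\varepsilon^{-2}d)$ rows suffice for $1\le p<2$ and $\tilde O(\varepsilon^{-p}d^{p/2})$ rows suffice for $p>2$, regardless of the number of responses. Their proof relies on chaining, entropy estimates for subspaces of $\ell_p$, and the $\ell_p$ subspace embedding theorem.

We give a short proof that uses none of these. We write $|s|^p$ as an integral of dilates of one bounded Lipschitz function, and control that function with a single union bound over sparse integer vectors. The sampling analysis quotes only the bounded differences inequality and the matrix Chernoff bound. It also removes a $(\log d)^2$ factor from the coreset size.

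## 1 Introduction

In multiple $\ell_p$ regression, we are given $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times m}$, and the cost of $X\in\mathbb R^{d\times m}$ is
$$\|AX-B\|_{p,p}^p=\sum_{i,j}|(AX-B)_{ij}|^p.$$
We write $\mathsf{OPT}^p$ for the minimum cost. The goal is to approximate the cost function by a number of rows that depends on neither $n$ nor $m$.

**Definition 1.1** ($\ell_p$ sampling matrix). Given $q_1,\dots,q_n\in[0,1]$, an *$\ell_p$ sampling matrix* is a diagonal matrix $S$ with independent entries, where $S_{ii}=q_i^{-1/p}$ with probability $q_i$ and $S_{ii}=0$ otherwise.

**Definition 1.2** (Strong coreset). A diagonal matrix $S$ is a *strong coreset* if
$$\|S(AX-B)\|_{p,p}^p=(1\pm\varepsilon)\|AX-B\|_{p,p}^p\qquad\text{for all }X\in\mathbb R^{d\times m}.$$

### 1.1 Earlier proofs

Woodruff and Yasuda [WY24, Theorem 1.4] constructed strong coresets of nearly optimal size, independent of $m$. They analyze one column $b$ at a time through the difference $\|Ax-b\|_p^p-\|b\|_p^p$. Following [MMWY22], they partition the coordinates by sensitivity. They then bound the moments of a Gaussian process using Dudley's integral and entropy estimates descended from [BLM89], with different metrics for $p<2$ and $p>2$. A union bound over scales and several uses of the $\ell_p$ subspace embedding theorem complete the argument. We know of no simpler proof in the literature. Recent work on the related subspace approximation problem [LMW26] also uses entropy estimates.

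The subspace embedding theorem is the case $B=0$, and its classical proofs are already substantial [BLM89, LT91, Tal95]. For $p=1$ there is an elementary proof by contraction [Tal90, CP15], which extends to regression [PPP21]. For $p<2$, Dai and Kosov [DK26a] recently avoided chaining and obtained a single logarithmic factor, by lifting to spaces of polynomials and proving new trace estimates there. See [DKM26] for $p>2$. These results concern a fixed subspace, and applying them to the column span of $[A\ B]$ gives a size that grows with $m$.

### 1.2 Strong coresets for multiple $\ell_p$ regression

Throughout, $p\in[1,\infty)\setminus\{2\}$ is fixed and constants may depend on $p$, as in [WY24]. We take $\varepsilon,\delta\in(0,1/2)$.

**Theorem 1.3** (Strong coresets). Given $A\in\mathbb R^{n\times d}$ and $B\in\mathbb R^{n\times m}$, one can compute in time $\tilde O(\operatorname{nnz}(A)+\operatorname{nnz}(B)+\operatorname{poly}(d))$ a matrix $S$ that, with probability at least $1-\delta$, is a strong coreset with
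$$\operatorname{nnz}(S)=\begin{cases}O\big(\varepsilon^{-2}\,d\,\log\frac d{\varepsilon\delta}\big)&1\le p<2,\\[3pt] O\big(\varepsilon^{-p}\,d^{p/2}\log\frac d{\varepsilon\delta}\big)&p>2.\end{cases}$$

This implies [WY24, Theorem 1.4], which has $(\log d)^2\log\frac d\varepsilon+\log\frac1\delta$ in place of $\log\frac d{\varepsilon\delta}$. The coreset guarantee and size bound are proved in Sections 2–4. The running time is stated in [WY24] without a separate proof, and we supply one in Appendix A.

#### 1.2.1 One level

Let $\psi(s)=\min\{1,(|s|-4)_+\}$. Since $|s|^p$ is proportional to $\int_0^\infty\psi(s/t)\,t^{p-1}dt$, it is enough to understand random signed sums of terms $\psi(\langle u_i,x\rangle-y_i)$. Here $u_i$ is a normalized row of $A$ and $y_i$ is a normalized response.

We write $x=\sum_i z_iu_i+r$, choosing the integer vector $z$ to minimize $\|z\|_1+\|r\|_2^2$. Minimality forces $|\langle u_i,r\rangle|\le1$ for all $i$. Hence $z$ determines a small set that contains every nonzero term of the sum. We take a union bound over $z$. Once $z$ is fixed, the contraction principle handles all $r$ at once, so no finer approximation of $x$ is needed.

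#### 1.2.2 All levels and all columns

The same estimate serves for $1<p<2$ and $p>2$. The two size bounds come from two elementary integrals over $t$. The estimate may fail for some pairs of a level and a column, but these pairs have tiny expected total contribution. One use of Markov's inequality therefore handles all scales and all $m$ columns. For $p=1$ the loss is already Lipschitz, and contraction applies directly.

#### 1.2.3 Sources of the ideas

The sampling distribution and the use of Markov's inequality on failed columns are from [WY24]. Subtracting $\|b\|_p^p$, and treating very large responses by a deterministic bound, follow [MMWY22, WY24].

Decomposition by level sets goes back at least to [BLM89] and also appears in [PT26]. A different positive mixture of bounded functions is used in [DK26a]. Our Lemma 4.2 combines the perceptron argument [Nov62], used for covering numbers in [Zha02], with Maurey's random rounding [Pis81]. Contraction for ramp functions is standard in margin bounds [BM02], and is combined with a discretization in [LS25]. The case $p=1$ adapts [Tal90, CP15, PPP21]. Our contribution is the combination of these ideas in Lemmas 4.2 and 4.3, and the resulting proof.

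### 1.3 Open directions

When $B=0$ and $\varepsilon$ is fixed, the remaining logarithm can be removed by methods other than independent sampling [DK26b, PT26].

**Question 1.4.** Do strong coresets of size $O(\varepsilon^{-2}d)$ for $p<2$, and $O(\varepsilon^{-p}d^{p/2})$ for $p>2$, exist for every $B$?

## 2 Preliminaries

Let $\bar p=\max\{2,p\}$. The rows of $A$ and $B$ are $a_i^\top$ and $B_i$. The $\sigma_i$ are independent uniform signs.

### 2.1 $\ell_p$ Lewis weights

**Definition 2.1** (One-sided Lewis weights [JLS22]). A vector $w\ge0$, positive on the nonzero rows of $A$, is a vector of *one-sided $\ell_p$ Lewis weights* if each $w_i$ is at least the $i$th leverage score of $W^{1/2-1/p}A$. Here $W=\operatorname{diag}(w)$, and zero rows stay zero under rescaling. We set $\Gamma=\|w\|_1^{\bar p/2-1}$.

Such weights with $\|w\|_1=O(d)$ exist, and can be computed with high probability in time $\tilde O(\operatorname{nnz}(A)+d^3)$ [CP15, JLS22].

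Our guarantees depend only on the column span of $A$. In proofs we may therefore assume that $W^{1/2-1/p}A$ has orthonormal columns. Let $U$ have rows $u_i=w_i^{-1/p}a_i$. The $i$th leverage score is then $w_i\|u_i\|_2^2$, so
$$A=W^{1/p}U,\qquad \sum_iw_iu_iu_i^\top=I,\qquad\|u_i\|_2\le1.\tag{1}$$

**Lemma 2.2.** The matrix $H=U^\top W^{1-1/p}$ satisfies $HA=I$ and $\|Hb\|_2^p\le\Gamma\|b\|_p^p$ for all $b$. Consequently,
$$\|x\|_2^p\le\Gamma\|Ax\|_p^p\qquad\text{and}\qquad|\langle a_i,x\rangle|^p\le\Gamma w_i\|Ax\|_p^p.$$

*Proof.* The identity is (1). Let $p'$ be the conjugate exponent, let $y$ be a unit vector, and put $f=Uy$. Then $\langle y,Hb\rangle\le\|b\|_p\|W^{1/p'}f\|_{p'}$, while $\|f\|_\infty\le1$ and $\sum_iw_if_i^2=1$. If $p'>2$, the last factor is at most $1$. If $p'<2$, Hölder's inequality bounds it by $\|w\|_1^{1/p'-1/2}=\Gamma^{1/p}$. For the consequences, take $b=Ax$. ∎

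### 2.2 Probabilistic tools

**Fact 2.3** (Bounded differences [McD89]). If flipping $\sigma_i$ changes $Y(\sigma)$ by at most $2c_i$, then $\Pr[Y>\mathbb EY+s]\le\exp\big(-s^2/(2\sum_ic_i^2)\big)$ for $s>0$.

**Fact 2.4** (Matrix Chernoff [Tro12]). Let $M_i$ be independent positive semidefinite $k\times k$ matrices with $\mathbb E\sum_iM_i=\mu I$. Suppose each $M_i$ is either deterministic or always has norm at most $\beta$. Then for $0<\theta\le1$,
$$\Pr\Big[\Big\|\sum_iM_i-\mu I\Big\|>\theta\mu\Big]\le2k\,e^{-\theta^2\mu/(3\beta)}.$$

Deterministic summands are allowed because they can be split into small pieces. The case $k=1$ is the usual Chernoff bound.

**Lemma 2.5** (Contraction [LT91, MZ03]). Let $F,g_i,h_i$ be bounded real functions on a set, with $|g_i(x)-g_i(x')|\le|h_i(x)-h_i(x')|$ for all $i,x,x'$. Then
$$\mathbb E\sup_x\Big[F(x)+\sum_i\sigma_ig_i(x)\Big]\le\mathbb E\sup_x\Big[F(x)+\sum_i\sigma_ih_i(x)\Big].$$

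*Proof.* Replace one $g_i$ at a time, conditioning on the other signs and absorbing their terms into $F$. With one sign, the left side is
$$\tfrac12\sup_{x,x'}\big[F(x)+F(x')+g(x)-g(x')\big]\le\tfrac12\sup_{x,x'}\big[F(x)+F(x')+|h(x)-h(x')|\big].$$
By symmetry in $x$ and $x'$ we can drop the absolute value, which gives the right side. ∎

## 3 Strong coresets

**Theorem 3.1** (Sampling guarantee). Let $w$ be one-sided $\ell_p$ Lewis weights of $A$. Let $\hat B=B-A\hat X$ satisfy $\|\hat B\|_{p,p}^p=O(\mathsf{OPT}^p)$, and let $v_i\ge\|\hat B_i\|_p^p/\|\hat B\|_{p,p}^p$, reading $0/0$ as $0$. Suppose that $N\ge d+\sum_iq_i$ and
$$q_i\ge\min\Big\{1,\ \frac{C\,\Gamma w_i}{\varepsilon^{\bar p}}\log\frac N{\varepsilon\delta}+\frac{Cv_i}{\varepsilon^2}\log\frac1\delta\Big\}\tag{2}$$
for a sufficiently large constant $C$. Then the $\ell_p$ sampling matrix $S$ is a strong coreset with probability at least $1-\delta$.

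This also covers the $\gamma$-one-sided weights of [WY24], since dividing them by $\gamma$ gives one-sided weights.

To obtain the size bound, suppose $\|w\|_1=O(d)$ and $\|v\|_1\le\kappa$. Take equality in (2), with $N$ a sufficiently large constant power of $(d+\kappa)/(\varepsilon\delta)$. Then $N\ge d+\sum_iq_i$, and a Chernoff bound gives, with probability at least $1-\delta$,
$$\operatorname{nnz}(S)=O\Big(\big(\varepsilon^{-\bar p}d^{\bar p/2}+\varepsilon^{-2}\kappa\big)\log\frac{d+\kappa}{\varepsilon\delta}\Big).\tag{3}$$
Exact residual norms give $\kappa=1$. Any $\kappa=O(d^{\bar p/2})$ yields the size in Theorem 1.3.

We deduce Theorem 3.1 from a statement about random signs, proved in Section 4. Define
$$\Delta_i(X)=\|a_i^\top X-B_i\|_p^p-\|B_i\|_p^p.$$

**Theorem 3.2** (Random signs). Let $w$ be one-sided $\ell_p$ Lewis weights of $A\neq0$, and let $B$ be arbitrary. Put $L=C_0\log\frac n{\varepsilon\delta}$ for a sufficiently large constant $C_0$, and put $\alpha=\varepsilon^{\bar p}/(\Gamma L)$. Let $\mathcal I\subseteq\{i:w_i\le\alpha\}$. With probability at least $1-\delta$, for all $X$,
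$$\Big|\sum_{i\in\mathcal I}\sigma_i\Delta_i(X)\Big|\le O(\varepsilon)\big(\|AX\|_{p,p}^p+\|B\|_{p,p}^p\big).$$

*Proof of Theorem 3.1.* We use the standard ghost sample argument [VC71]. By translating $X$, assume $B=\hat B$. Rows with $q_i=0$ are then zero and can be discarded. Put
$$\xi_i=S_{ii}^p,\qquad\mathcal I=\{i:q_i<1\},\qquad G_i(X)=\|a_i^\top X\|_p^p+\|B_i\|_p^p,\qquad G=\sum_iG_i.$$
By (2) and Fact 2.4, with probability at least $1-\delta$,
$$\|SB\|_{p,p}^p=(1\pm\varepsilon)\|B\|_{p,p}^p.\tag{4}$$
This settles the case $A=0$, so assume $A\ne0$.

*The sample has small Lewis weights.* By Markov's inequality and Fact 2.4, with probability at least $1-3\delta$,
$$\operatorname{nnz}(S)\le N/\delta,\qquad\sum_i\xi_iw_i\le2\|w\|_1,\qquad\sum_i\xi_iw_iu_iu_i^\top\succeq I/2.$$
In this case the rows $(\xi_iw_i)^{1/2}u_i$ have leverage scores at most $2\xi_iw_i$. So the numbers $2\xi_iw_i$ are one-sided Lewis weights of $SA$, with sum at most $4\|w\|_1$. By (2), for large $C$, Theorem 3.2 applies to the sampled rows of $SA$ and $SB$, with signs on those in $\mathcal I$. Thus, for a constant $c$,
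$$\Pr_{\xi,\sigma}\Big[\exists X:\ \Big|\sum_{i\in\mathcal I}\sigma_i\xi_i\Delta_i\Big|>c\varepsilon\sum_i\xi_iG_i\Big]\le4\delta.\tag{5}$$

*Removing the signs.* Let $\xi'$ be an independent copy of $\xi$. Exchanging $\xi_i$ and $\xi_i'$ whenever $\sigma_i=-1$ preserves their joint distribution. So (5) and the triangle inequality give
$$\Pr\Big[\exists X:\ \Big|\sum_i(\xi_i-\xi_i')\Delta_i\Big|>c\varepsilon\sum_i(\xi_i+\xi_i')G_i\Big]\le8\delta.\tag{6}$$

Fix $X$. We have $|\Delta_i|\le2^pG_i$. For $i\in\mathcal I$, Lemma 2.2 and (2) give $G_i/q_i\le\varepsilon^2G$. Hence $\operatorname{Var}(\sum_i\xi_i'\Delta_i)\le4^p\varepsilon^2G^2$. By the Chebyshev and Markov inequalities, with probability at least $1/2$,
$$\Big|\sum_i(\xi_i'-1)\Delta_i\Big|\le2^{p+1}\varepsilon G\qquad\text{and}\qquad\sum_i\xi_i'G_i\le4G.$$
Therefore, if $\xi$ is such that some $X$ violates
$$\Big|\sum_i(\xi_i-1)\Delta_i\Big|\le c\varepsilon\sum_i\xi_iG_i+(4c+2^{p+1})\varepsilon G,\tag{7}$$
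then the event in (6) has conditional probability at least $1/2$. So (7) holds for all $X$ with probability at least $1-16\delta$.

Finally, $\|B\|_{p,p}^p=O(\|AX-B\|_{p,p}^p)$ for every $X$. Combining this with (4), (7) and the triangle inequality,
$$\Big|\|S(AX-B)\|_{p,p}^p-\|AX-B\|_{p,p}^p\Big|\le O(\varepsilon)\big(\|S(AX-B)\|_{p,p}^p+\|AX-B\|_{p,p}^p\big).$$
Rearrange, and rescale $\varepsilon$ and $\delta$ by constants. ∎

## 4 Rademacher process bounds

We use the notation of Theorem 3.2 and the normalization (1). Rows with $w_i=0$ have $\Delta_i=0$, so we remove them from $\mathcal I$. The theorem reduces to the following statement about one column.

**Lemma 4.1.** There is an event $\mathcal E$ of probability at least $1-\delta/4$, and for each $b\in\mathbb R^n$ a random variable $Z_b\ge0$ with $\mathbb EZ_b\le\varepsilon\delta\|b\|_p^p$, such that on $\mathcal E$, for all $x$ and $b$,
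$$\sum_{i\in\mathcal I}\sigma_i\big(|\langle a_i,x\rangle-b_i|^p-|b_i|^p\big)\le O(\varepsilon)\big(\|Ax\|_p^p+\|b\|_p^p\big)+Z_b.$$

*Proof of Theorem 3.2.* Sum Lemma 4.1 over the columns. By Markov's inequality, $\sum_jZ_{Be_j}\le4\varepsilon\|B\|_{p,p}^p$ with probability at least $1-\delta/4$. This bounds the signed sum from above with probability at least $1-\delta/2$. Apply the same argument to $-\sigma$. ∎

It remains to prove Lemma 4.1.

### 4.1 Sparse integer approximation

Define
$$K(x)=\min_{z\in\mathbb Z^n}\big\{\|z\|_1+\|x-U^\top z\|_2^2\big\}.$$
Note that $K(x)\ge\min\{1,\|x\|_2^2\}$.

**Lemma 4.2.** Let $z$ attain this minimum, and put $r=x-U^\top z$ and $f=Ux$. Then $|\langle u_i,r\rangle|\le1$ for all $i$, and
$$K(x)\le\sum_iw_i\min\{f_i^2,\,2|f_i|\}\le\|x\|_2^2.$$

*Proof.* Replacing $z$ by $z\pm e_i$ cannot decrease the objective. So $0\le1\mp2\langle u_i,r\rangle+\|u_i\|_2^2$, which gives the first claim.

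For the second, (1) gives $x=\sum_iw_if_iu_i$. Define a random integer vector $z'$ with independent entries. If $|f_i|\le2$, set $z_i'=0$. Otherwise round $w_if_i$ to an adjacent integer so that $\mathbb Ez_i'=w_if_i$. For these entries, $\mathbb E|z_i'|=w_i|f_i|$ and $\operatorname{Var}z_i'\le w_i|f_i|$. Taking the expectation of the objective at $z'$,
$$K(x)\le2\sum_{|f_i|>2}w_i|f_i|+\Big\|\sum_{|f_i|\le2}w_if_iu_i\Big\|_2^2\le2\sum_{|f_i|>2}w_i|f_i|+\sum_{|f_i|\le2}w_if_i^2.$$
The last step holds because $W^{1/2}U$ has orthonormal columns. For the same reason, $\sum_iw_if_i^2=\|x\|_2^2$. ∎

### 4.2 Estimates for one level

Recall that $\psi(s)=\min\{1,(|s|-4)_+\}$ is $1$-Lipschitz, takes values in $[0,1]$, and vanishes on $[-4,4]$. For $x\in\mathbb R^d$ and $y\in\mathbb R^n$, define
$$\Psi_y(x)=\sum_{i\in\mathcal I}\sigma_iw_i\big(\psi(\langle u_i,x\rangle-y_i)-\psi(y_i)\big),\qquad\nu(y)=\sum_{i:\,|y_i|>1}w_i,$$
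$$Q(x)=\varepsilon\,\nu(Ux)+\frac{4\alpha L}{\varepsilon}\,K(x)\,\mathbf 1\{\|x\|_2>\varepsilon\}.$$
Given the signs, call $y$ *good* if $\Psi_y(x)\le Q(x)+\varepsilon\nu(y)$ for all $x$, and *bad* otherwise.

**Lemma 4.3.** Each fixed $y\in\mathbb R^n$ is bad with probability at most $\eta:=18n\varepsilon^{-2}e^{-L}$.

*Proof.* Put $g_i(x)=\psi(\langle u_i,x\rangle-y_i)-\psi(y_i)$, so that $|g_i(x)|\le\min\{1,\|x\|_2\}$. For $k\in\{\varepsilon^2,2\varepsilon^2,3\varepsilon^2,\dots\}$ and $z\in\mathbb Z^n$ with $\|z\|_1\le k$, define
$$T_z=\{i\in\mathcal I:|\langle u_i,U^\top z\rangle|>2\text{ or }|y_i|>1\},\qquad Y_{z,k}=\sup_{\|r\|_2^2\le k}\ \sum_{i\in T_z}\sigma_iw_i\,g_i(U^\top z+r).$$
Write $w(T_z)=\sum_{i\in T_z}w_i$, and note that $\sum_{i\in T_z}w_i^2\le\alpha w(T_z)$. By Lemma 2.5,
$$\mathbb EY_{z,k}\le\sqrt k\ \mathbb E\Big\|\sum_{i\in T_z}\sigma_iw_iu_i\Big\|_2\le\sqrt{k\alpha w(T_z)}.$$

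If $k<1$ then $z=0$. So in all cases, flipping $\sigma_i$ changes $Y_{z,k}$ by at most $2w_i\min\{1,\sqrt k\}$. By Fact 2.3,
$$Y_{z,k}\le(1+\sqrt{2L})\sqrt{k\alpha w(T_z)}\tag{8}$$
except with probability $e^{-L\max\{1,k\}}$.

There are at most $(3n)^k$ choices of $z$ for each $k$, and at most $2\varepsilon^{-2}$ values of $k$ in each unit interval. Put $\theta=3ne^{-L}\le1/2$. The probability that (8) fails for some $(z,k)$ is at most
$$\sum_k\theta^{\max\{1,k\}}\le2\varepsilon^{-2}\Big(\theta+\sum_{l\ge1}\theta^l\Big)\le\eta.$$

Suppose (8) always holds. Given $x$, take $z$ and $r$ from Lemma 4.2. For $i\in\mathcal I\setminus T_z$ we have $|\langle u_i,x\rangle|\le3$ and $|y_i|\le1$, so $g_i(x)=0$. For $i\in T_z$ we have $|\langle u_i,x\rangle|>1$ or $|y_i|>1$. Thus
$$\Psi_y(x)=\sum_{i\in T_z}\sigma_iw_ig_i(x),\qquad w(T_z)\le\nu(Ux)+\nu(y).$$

If $\|x\|_2\le\varepsilon$, then $\Psi_y(x)\le\varepsilon w(T_z)$, as required. Otherwise $K(x)\ge\varepsilon^2$, so some allowed $k$ lies in $[K(x),2K(x)]$. By (8) and the AM–GM inequality,
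$$\Psi_y(x)\le Y_{z,k}\le4\sqrt{\alpha LK(x)\,w(T_z)}\le\varepsilon w(T_z)+\frac{4\alpha L}{\varepsilon}K(x).$$
Hence $y$ is good. ∎

### 4.3 Integrating over levels

*Proof of Lemma 4.1 for $p>1$.* Let $\mathcal E$ be the event that $y=0$ is good. It fails with probability at most $\eta\le\delta/4$.

We handle a bad $y$ by comparing it with $0$. For real $s$ and $s'$,
$$|\psi(s-s')-\psi(s')-\psi(s)|\le\varepsilon\,\mathbf 1\{|s|>1\}+2\cdot\mathbf 1\{|s'|>\varepsilon\}.$$
Indeed, the left side is always at most $2$. If $|s'|\le\varepsilon$ it is at most $\varepsilon$, and it vanishes if also $|s|\le1$. It follows that $\Psi_y(x)\le\Psi_0(x)+\varepsilon\nu(Ux)+2\nu(y/\varepsilon)$. So on $\mathcal E$, for all $x$ and $y$,
$$\Psi_y(x)\le2Q(x)+\varepsilon\nu(y)+2\nu(y/\varepsilon)\,\mathbf 1\{y\text{ is bad}\}.\tag{9}$$

Let $d\mu=pt^{p-1}dt$ on $(0,\infty)$. By scaling, there is a constant $c_p>0$ such that
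$$\int\psi(s/t)\,d\mu=c_p|s|^p,\qquad\int\nu(y/t)\,d\mu=\sum_iw_i|y_i|^p.\tag{10}$$
Given $b$, put $y_i=w_i^{-1/p}b_i$ for $i\in\mathcal I$ and $y_i=0$ otherwise. Apply (9) to $(x/t,y/t)$ and integrate:
$$c_p\sum_{i\in\mathcal I}\sigma_i\big(|\langle a_i,x\rangle-b_i|^p-|b_i|^p\big)\le2\int Q(x/t)\,d\mu+\varepsilon\|b\|_p^p+c_pZ_b,$$
where
$$Z_b=\frac2{c_p}\int\nu\Big(\frac y{\varepsilon t}\Big)\mathbf 1\{y/t\text{ is bad}\}\,d\mu.$$
(For fixed signs, the bad $t$ form a countable union of semialgebraic sets, so the integrand is measurable.) By Lemma 4.3 and (10), for large $C_0$,
$$\mathbb EZ_b\le\frac{2\eta}{c_p\varepsilon^p}\|b\|_p^p\le\varepsilon\delta\|b\|_p^p.$$

It remains to bound
$$\int Q(x/t)\,d\mu=\varepsilon\|Ax\|_p^p+\frac{4\varepsilon^{\bar p-1}}\Gamma\int_0^{\|x\|_2/\varepsilon}K(x/t)\,d\mu.$$
If $1<p<2$, then by Lemma 4.2 with $f=Ux$, the last integral is at most
$$\sum_iw_i\int_0^\infty\min\Big\{\frac{f_i^2}{t^2},\frac{2|f_i|}t\Big\}\,d\mu=2^{2-p}\Big(\frac p{p-1}+\frac p{2-p}\Big)\|Ax\|_p^p.$$
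If $p>2$, then by Lemmas 4.2 and 2.2, it is at most
$$\int_0^{\|x\|_2/\varepsilon}\frac{\|x\|_2^2}{t^2}\,d\mu=\frac p{p-2}\,\varepsilon^{2-p}\|x\|_2^p\le\frac p{p-2}\,\varepsilon^{2-p}\,\Gamma\|Ax\|_p^p.$$
In both cases $\int Q(x/t)\,d\mu=O(\varepsilon)\|Ax\|_p^p$. ∎

### 4.4 The case $p=1$

*Proof of Lemma 4.1 for $p=1$.* Here $\alpha=\varepsilon^2/L$. Put $\bar a=\sum_{i\in\mathcal I}\sigma_ia_i$ and $\Lambda=\|U\bar a\|_\infty$. Since $x=U^\top Ax$, we have $\langle\bar a,x\rangle\le\Lambda\|Ax\|_1$. By (1), $\sum_{i\in\mathcal I}w_i^2\langle u_j,u_i\rangle^2\le\alpha$ for every $j$. So Fact 2.3 gives
$$\mathbb E(\Lambda-2\varepsilon)_+\le\int_{2\varepsilon}^\infty2ne^{-s^2/(2\alpha)}\,ds\le ne^{-2L}.$$
For $2$-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$ and any $R\ge0$, Lemma 2.5 now yields
$$\mathbb E\sup_{\|Ax\|_1\le R}\Big[\sum_{i\in\mathcal I}\sigma_i\phi_i(\langle a_i,x\rangle)-4\varepsilon\|Ax\|_1\Big]\le2R\,\mathbb E(\Lambda-2\varepsilon)_+\le2Rne^{-2L}.\tag{11}$$
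The supremum is nonnegative, since $x=0$ is allowed. We use (11) twice.

First take $\phi_i(s)=|s|$ and $R=1$, and let $\mathcal E$ be the event that the supremum is at most $\varepsilon$. By Markov's inequality, $\Pr[\mathcal E]\ge1-\delta/4$. On $\mathcal E$, homogeneity gives $\sum_{i\in\mathcal I}\sigma_i|\langle a_i,x\rangle|\le5\varepsilon\|Ax\|_1$ for all $x$.

Next take $\phi_i(s)=|s-b_i|-|s|-|b_i|$ and $R=\|b\|_1/\varepsilon$, and let $Z_b$ be the supremum. Then $\mathbb EZ_b\le\varepsilon\delta\|b\|_1$. Since $|\phi_i|\le2|b_i|$, the bracket in (11) is negative when $\|Ax\|_1>R$. Hence $\sum_{i\in\mathcal I}\sigma_i\phi_i(\langle a_i,x\rangle)\le4\varepsilon\|Ax\|_1+Z_b$ for all $x$. Adding the two bounds proves the lemma. ∎

## Appendix A. Proof of the running time

To finish Theorem 1.3, we compute a valid vector $v$ for Theorem 3.1 without solving the regression problem.

We count arithmetic operations, and $\tilde O$ hides powers of $\log(nmd/(\varepsilon\delta))$. After deleting zero rows of $[A\ B]$ and zero columns of $B$, we have $n,m\le\operatorname{nnz}(A)+\operatorname{nnz}(B)$. Each auxiliary randomized step is run with failure probability $\delta/\operatorname{poly}(nmd)$, and we condition on their success.

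We use one standard sketch [Ind06]. For $1\le s\le2$, the $\ell_s$ norm of a fixed vector can be estimated within a factor of $2$, with probability $1-\delta'$, from its inner products with $O(\log(1/\delta'))$ independent vectors of i.i.d. $s$-stable entries. For $s=2$ the entries are Gaussian.

### A.1 Reduction to estimating row norms

The next lemma is least squares with a sampled preconditioner, in the manner of [RT08].

**Lemma A.1.** In time $\tilde O(\operatorname{nnz}(A)+n+d^3)$ one can construct an implicit projection $P$ onto the column span of $A$ such that
$$|(Pb)_i|^p\le2^p\,\Gamma w_i\|b\|_p^p\qquad\text{for all }b\text{ and }i.$$
Both $P$ and $P^\top$ can be applied in time $\tilde O(\operatorname{nnz}(A)+n+d^2)$.

*Proof.* Let $\pi_i=\min\{1,\,1/n+\ell w_i\}$ for a sufficiently large logarithmic factor $\ell$. Let $D$ be diagonal, with independent entries equal to $1/\pi_i$ with probability $\pi_i$ and $0$ otherwise. It has $\tilde O(d)$ nonzero entries, each at most $n$. With $k=\lceil\log_2(3n)\rceil$, put
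$$M=A^\top W^{1-2/p}DA,\qquad\Pi=AM^+A^\top W^{1-2/p},\qquad P=I-(I-\Pi)^k(I-\Pi D).$$
The time bounds follow from these formulas.

In the coordinates (1), Fact 2.4 gives $\|M-I\|\le1/3$, so $\|I-M^{-1}\|\le1/2$. In particular $M$ has the same rank as $A$, so $\Pi$ does not depend on the coordinates, and $\Pi=AM^{-1}H$. Since $HA=I$, induction on $k$ gives
$$P=A\big[H+(I-M^{-1})^k(M^{-1}HD-H)\big].$$
The bracket is a left inverse of $A$, because $HDA=M$. By Lemma 2.2, its $\ell_p\to\ell_2$ norm is at most $(1+3n2^{-k})\Gamma^{1/p}\le2\Gamma^{1/p}$. Finally, $\|a_i\|_2^p\le w_i$. ∎

Let $R^*=B-AX^*$ be an optimal residual, and put $R=(I-P)B$. Then $R^*=R+PR^*$, so Lemma A.1 gives
$$\|R\|_{p,p}^p=O(d^{\bar p/2})\,\mathsf{OPT}^p,\qquad\|R_i^*\|_p^p=O\big(\|R_i\|_p^p+\Gamma w_i\,\mathsf{OPT}^p\big).$$
Suppose that for a known $\kappa\ge d^{\bar p/2}$ we find a vector $\rho$ with
$$\rho_i\ge\|R_i\|_p^p\ \text{ for all }i,\qquad\|\rho\|_1\le\kappa\,\mathsf{OPT}^p.\tag{12}$$
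Let $v_i$ be a large constant times $\kappa\rho_i/\|\rho\|_1+\Gamma w_i$. This is valid in Theorem 3.1 with $\hat X=X^*$, and $\|v\|_1=O(\kappa)$. We thus obtain a coreset of size (3).

For $p<2$, the $p$-stable sketch estimates all row norms of $R$ from $\tilde O(1)$ products of $R$ with a vector. This gives (12) with $\kappa=O(d)$, and completes Theorem 1.3 in this case.

### A.2 Coarse estimates for $p>2$

If $n\le2d^3$, go directly to Section A.3. Otherwise, bisect $[n]$ recursively until each interval has at most $2d^3$ rows. The resulting tree has depth $h=O(\log n)$ and $O(n/d^3)$ nodes. For a matrix, a subscript $J$ denotes restriction to the rows in $J$.

At an internal node $J$, compute weights $w^J$ for $A_J$ and a projection $P^J$ from Lemma A.1. Use $P$ at the root, and take both to be zero if $A_J=0$. At a leaf, set $w^J=\mathbf 1$ and $P^J=I$. For a node $J$ with parent $J'$, define
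$$E^J=P^JB_J-(P^{J'}B_{J'})_J.$$
By telescoping, $R_i=\sum_{J\ni i}E^J_i$, where the sum is over non-root nodes. Replacing $B$ by $R^*$ does not change $E^J$. Hence $\|E^J\|_{p,p}^p=O(d^{p/2})\|R^*_{J'}\|_{p,p}^p$, and
$$\sum_J\|E^J\|_{p,p}^p=O(hd^{p/2})\,\mathsf{OPT}^p.$$

Write $\|y\|_J=\|\operatorname{diag}(w^J)^{1/2-1/p}y\|_2$. Every column $y$ of $E^J$ satisfies
$$|y_i|^p\le w_i^J\|y\|_J^p,\qquad\|y\|_J^p\le\|w^J\|_1^{p/2-1}\|y\|_p^p.$$
At a leaf these are the usual norm inequalities. At an internal node, $y=A_Jx$ with $\|y\|_J=\|x\|_2$ in the coordinates (1), so they follow from (1) and Lemma 2.2.

Let $c_J$ be a constant-factor overestimate of $\sum_j\|E^Je_j\|_J^p$. Since $\|w^J\|_1=O(d^3)$, the numbers
$$\rho_i=h^{p-1}\sum_{J\ni i}w_i^Jc_J$$
satisfy (12) with $\kappa=O(h^pd^{2p})$.

We compute $c_J$ with $\tilde O(1)$ Gaussian vectors. Each is rescaled by $\operatorname{diag}(w^J)^{1/2-1/p}$, passed through $(P^J)^\top$ and $(P^{J'})^\top$, and multiplied into the nonzero entries of $B_{J'}$. A node therefore costs $\tilde O(\operatorname{nnz}(A_{J'})+\operatorname{nnz}(B_{J'})+|J'|+d^3)$. The whole tree costs $\tilde O(\operatorname{nnz}(A)+\operatorname{nnz}(B))$.

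If $\kappa\le\varepsilon^{2-p}$, then (3) is already the size claimed in Theorem 1.3. Otherwise $1/\varepsilon<\kappa^{1/(p-2)}$, so (3) is $\tilde O(\operatorname{poly}(d))$. In that case we replace the input by this coreset and sample once more, as follows.

### A.3 Refining the estimates for $p>2$

Now $n=\tilde O(\operatorname{poly}(d))$. Define $P$ and $R$ for the current instance. Use a Gaussian sketch to compute constant-factor overestimates $c_j$ of $\|Re_j\|_2^p$, and put
$$c=\sum_jc_j=O(n^{p/2-1})\|R\|_{p,p}^p,\qquad\lambda=c/n^{p/2}.$$
If $c=0$, take $\rho=0$. Otherwise draw $n^{p/2}\ell$ independent columns, for a large logarithmic factor $\ell$, choosing $j$ with probability $c_j/c$. Compute these columns of $R$ exactly, in total time $\tilde O(\operatorname{poly}(d))$.

Let $\hat\rho_i$ be the average of $(c/c_j)|R_{ij}|^p$ over the draws. Each term lies in $[0,c]$ and has mean $\|R_i\|_p^p$. By Fact 2.4,
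$$\hat\rho_i+\lambda=(1\pm\tfrac12)\big(\|R_i\|_p^p+\lambda\big)\qquad\text{for all }i.$$
Since $n\lambda=O(\|R\|_{p,p}^p)$, the numbers $\rho_i=2(\hat\rho_i+\lambda)$ satisfy (12) with $\kappa=O(d^{p/2})$. By (3), the resulting coreset has the claimed size. Running both sampling rounds with accuracy $\varepsilon/3$, and rescaling $\delta$ by a constant, completes the proof of Theorem 1.3. ∎
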